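\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ec}{\bar{\mathcal{E}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eq}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Global Optimality Bound for Distributed Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which minimum of a smooth nonconvex loss is selected in the long run by stochastic gradient descent with gossip. We show that on a long path, when the stepsize is a large enough multiple of the spectral gap, the agents' average loss concentrates near the \emph{global} minimum. This holds in every dimension and for every bounded, nondegenerate, state dependent sampling noise that connects the local minima, with no noise added. The conclusion can fail when the stepsize is a small multiple of the gap, and also for centralized stochastic gradient descent with any batch size.
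\end{abstract}

\section{Introduction}

Distributed stochastic gradient descent (SGD) goes back to Tsitsiklis, Bertsekas and Athans \cite{TBA} and is now a standard way to train models without a server \cite{Lian}. Each agent averages its parameters with those of its neighbors and takes a stochastic gradient step. The usual analysis shows that the agents nearly agree, so that the network imitates one learner with a large batch. For nonconvex losses this gives approximate stationarity \cite{Lian,AS} or convergence to local minima \cite{SMPK}. It cannot give global optimality, even after an arbitrarily long wait. Indeed, Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM1} showed that centralized SGD concentrates on the minimizers of an energy that depends on the sampling noise, and these need not minimize the loss. Global guarantees for distributed gradient schemes are available when Gaussian annealing noise is injected \cite{SKPM}. Disagreement among agents has also been linked to flatter minima \cite{Zhu,WJ}, which is a local property. To our knowledge it has remained open whether decentralization by itself can make SGD select a global minimum.

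We show that it can. Place $M$ agents on a path, with $M$ large, and let the stepsize $a$ be a large fixed multiple of the spectral gap. At each time after $e^{\eta M/a}$, the average loss is within $\epsilon$ of the global minimum, except with probability $e^{-cM/a}$. Here $\eta$ tends to zero as the multiple grows, while $c$ stays fixed. In comparison, centralized SGD with the same stepsize and total batch needs time $e^{\Omega(M/a)}$ just to leave a nondegenerate local minimum (see \cite{FW,AIMM2}). With slowly decreasing stepsizes and gossip weights, our guarantee becomes almost sure on a fixed finite network. An example shows that the spectral gap is the right scale for the stepsize.

The main step is Lemma \ref{plan}. It shows that the network can be led to a nearly optimal state at a large deviation cost that is sublinear in its length. A short segment of agents can undo agreement on a bad minimum, and all equilibria without agreement are unstable. The cost of climbing back, on the other hand, is linear in the length.

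Several ingredients have precedents. Escape by nucleation is classical for the heat equation with additive white noise \cite{FJ}. The closest idea is that of T\u{a}nase-Nicola and Lubensky \cite{TL}, who found that the two states of a bistable reaction-diffusion model can exchange stability as the system grows. Comparing entry and exit costs is the method of \cite{FW,Ellison}. The instability argument is due to Casten and Holland \cite{CH} and Matano \cite{Matano}, and the Moreau envelope is used as a Lyapunov function as in \cite{DD}. We bound the noise propagated by gossip as in \cite{DB}.

\section{Algorithm}

Let $f:\R^d\to\R$ be the loss and $g(x,\omega)=\nabla f(x)+\xi(x,\omega)$ the stochastic gradient computed from a sample $\omega$. Agent $i\in\{1,\dots,M\}$ performs the update
\begin{equation}\label{alg}
x^i(n+1)=\sum_j p_{ij}x^j(n)-a\,g\big(x^i(n),\omega^i(n+1)\big).
\end{equation}
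The samples are i.i.d.\ across agents and time, and $\F_n$ is the $\sigma$-field they generate up to time $n$. Except in Theorem \ref{converse}, the stochastic matrix $P=[p_{ij}]$ is that of a path. Thus $p_{ij}=\gamma\in(0,\frac13]$ if $|i-j|=1$, and $p_{ij}=0$ if $|i-j|>1$. The usual Metropolis weights correspond to $\gamma=\frac13$.

Our hypotheses are the following.
\begin{itemize}
\item \textbf{(A1)} $f$ is $C^\infty$, $\|\nabla^2f\|\le\beta$, and $\ip{\nabla f(x)}{x}/|x|\to\infty$ as $|x|\to\infty$. We normalize $\min f=0$.
\item \textbf{(A2)} $\xi(x,\omega)$ is continuous in $x$ and $|\xi|\le\sigma$. For each $x$ it has mean zero and a nonsingular covariance.
\item \textbf{(A3)} The set $Z:=\{z:\nabla f(z)=0,\ \nabla^2f(z)\succeq0\}$ lies in a connected open set $O$ such that
\[
\Pr\big(\ip{e}{g(x,\omega)}>0\big)>0\quad\forall\,x\in O,\ e\ne0 .
\]
\end{itemize}
The bounds in (A1) and (A2) hold, for example, for smooth sample losses with uniformly bounded first and second derivatives, plus weight decay. Condition (A3) lets a single learner travel between minima, however improbable this may be. Some such condition is needed, since bounded noise may otherwise never move any agent out of a basin.

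Fix any $R\ge2$ such that $\ip{\nabla f(x)}{x}\ge(\sigma+1)|x|$ for $|x|\ge R-1$. Put $B:=\{|x|\le R\}$, $\K:=B^M$ and $G:=\sigma+\max_B|\nabla f|$. We parametrize the stepsize by a `length' $L>0$:
\begin{equation}\label{scale}
h:=L/M,\qquad a=\gamma h^2 .
\end{equation}
The spectral gap of $P$ is $2\gamma(1-\cos\frac{\pi}{M})$, so the ratio of stepsize to gap is about $L^2/\pi^2$. Throughout, $L$ is fixed first. The phrase `for small $h$' refers to a threshold that may depend on $L$ and the other fixed quantities, but not on $\gamma$ or the initial state. Note that $a\le h^2/3$ and $1/(ah)=M/(aL)$.

For $X=(x^1,\dots,x^M)$, let $\ip{X}{Y}:=h\sum_i\ip{x^i}{y^i}$, with norm $\|\cdot\|$, and let $|X|_\infty:=\max_i|x^i|$. Put $A:=(I-P)/a$ and define the energy
\[
\En(X):=\frac1{2h}\sum_{i<M}|x^{i+1}-x^i|^2+h\sum_if(x^i).
\]
Its first term is $\frac12\ip{X}{AX}$. Its gradient is $\nabla\En(X)=AX+\nabla f(X)$, where $\nabla f$ acts agentwise. With $\Psi(X):=X-a\nabla\En(X)$ and $\Xi(n+1)$ the array of noise terms, (\ref{alg}) reads
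\[
X(n+1)=\Psi(X(n))-a\,\Xi(n+1).
\]

\begin{lemma}\label{basic}
The following hold for small $h$.

(i) $\K$ is invariant under (\ref{alg}) and under $\Psi$.

(ii) $\En(\Psi(X))\le\En(X)-\frac a4\|\nabla\En(X)\|^2$, and $\|\nabla\En(\Psi(X))\|\le(1+a\beta)\|\nabla\En(X)\|$.

(iii) For $X\in\K$ there is $k\le1/a$ such that $\En(\Psi^k(X))\le E_0:=L\big((R+G)^2+\max_Bf\big)$.
\end{lemma}

\begin{proof}
(i) For $x\in B$ and $b\le3a$ we have $x-bg(x,\omega)\in B$. This follows from $|g|\le G$ if $|x|\le R-1$, and from $\ip{g}{x}\ge1$ otherwise. Now $x^i(n+1)$ is a convex combination of the $x^j(n)$, $j\ne i$, and $x^i(n)-(a/p_{ii})g$, where $p_{ii}\ge\frac13$. The same argument applies to $\Psi$.

(ii) The spectrum of $P$ lies in $[-\frac13,1]$. Take $a\beta\le\frac16$. Then $a\nabla\En$ is $\frac32$-Lipschitz, which gives the first bound. The second holds because $\Psi$ is $(1+a\beta)$-Lipschitz and $a\nabla\En(X)=X-\Psi(X)$.

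(iii) We have $\|PX\|^2\le\|X\|^2-\frac23a\ip{X}{AX}$. So on $\K$,
\[
\|\Psi(X)\|^2\le\|X\|^2-\tfrac23a\ip{X}{AX}+aL(2RG+G^2).
\]
Summing over $\lceil1/a\rceil$ steps shows that one of the iterates has $\ip{X}{AX}\le\frac32L(R+G)^2$.
\end{proof}

We place agent $i$ at $s_i:=(i-\frac12)h\in[0,L]$ and identify a function on $[0,L]$ with its values at these points. The continuum energy is
\[
\Ec(u):=\int_0^L\Big(\tfrac12|u'|^2+f(u)\Big)ds .
\]
Its critical points will be called \emph{equilibria}. They form the set $\Eq$ of solutions of
\begin{equation}\label{ode}
u''=\nabla f(u),\qquad u'(0)=u'(L)=0 .
\end{equation}

\section{Preliminaries}

Along a sequence with $h\to0$, write $Y\Rightarrow u$ if $|Y-u|_\infty\to0$ and $\max_{i<M}|(y^{i+1}-y^i)/h-u'(ih)|\to0$. This implies $\En(Y)\to\Ec(u)$.

\begin{lemma}\label{equil}
(i) Every $u\in\Eq$ satisfies $|u|<R-1$. The set $\Eq$ is compact in $C^2$, and $\Ec(\Eq)$ is compact and Lebesgue null.

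(ii) Suppose $h\to0$, $\|Y\|$ stays bounded and $\|\nabla\En(Y)\|\to0$. Then $Y\Rightarrow u$ along a subsequence, for some $u\in\Eq$.

(iii) If $u\in\Eq$ is not a constant belonging to $Z$, there are $\nu>0$ and a smooth $e:[0,L]\to\R^d$ with $\int|e|^2=1$ and
\[
e''-\nabla^2f(u)e=\nu e,\qquad e'(0)=e'(L)=0 .
\]
\end{lemma}

\begin{proof}
(i) At a maximum of $|u|^2$ its derivative vanishes, even at an endpoint. Hence $|u'|^2+\ip{u}{\nabla f(u)}\le0$ there, which forces $|u|<R-1$. Let $u_\zeta$ solve the differential equation with $u_\zeta(0)=\zeta$, $u_\zeta'(0)=0$. Equilibria correspond to the closed bounded set of $\zeta$ with $u_\zeta'(L)=0$, so $\Eq$ is compact. Integrating by parts, the differential of the smooth function $\zeta\mapsto\Ec(u_\zeta)$ is $\ip{u_\zeta'(L)}{\partial_\zeta u_\zeta(L)}$. It vanishes at equilibria, so $\Ec(\Eq)$ is null by Sard's theorem.

(ii) Put $q_i:=(y^{i+1}-y^i)/h$ and $q_0=q_M=0$. Since $(AY)^i=(q_{i-1}-q_i)/h$,
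\[
\Big|q_i-h\sum_{j\le i}\nabla f(y^j)\Big|\le\sqrt L\,\|\nabla\En(Y)\|\to0 .
\]
So the $q_i$ are bounded, and the piecewise linear interpolants of $Y$ are bounded and uniformly Lipschitz. A subsequence converges uniformly to some $u$. By the display, $q_i-\int_0^{ih}\nabla f(u)\to0$ uniformly in $i$. Thus $u'(s)=\int_0^s\nabla f(u)$, and $q_M=0$ gives $u'(L)=0$.

(iii) We must show that the form
\[
\psi\mapsto\int_0^L\big(|\psi'|^2+\ip{\psi}{\nabla^2f(u)\psi}\big)
\]
takes a negative value on $H^1$. Its lowest eigenfunction then serves as $e$. If $u$ is constant, use an eigenvector of $\nabla^2f(u)$ with negative eigenvalue. Otherwise $\psi:=u'$ is nonzero, solves $\psi''=\nabla^2f(u)\psi$, and vanishes at both ends. So the form vanishes at $\psi$. If the form were nonnegative, $\psi$ would minimize it and would satisfy the natural boundary condition $\psi'(0)=0$. Together with $\psi(0)=0$ this gives $\psi\equiv0$, a contradiction.
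\end{proof}

Next we measure the cost of making the stochastic gradient at $x$ have a prescribed mean $w$. Let
\begin{align*}
\Lambda(x,y)&:=\log E\,e^{\ip{y}{g(x,\omega)}},\\
I(x,w)&:=\sup_y\{\ip{y}{w}-\Lambda(x,y)\},\\
\mu(x,w)&:=\min_{|e|=1}E\,\ip{e}{g(x,\omega)-w}^+ .
\end{align*}
The function $\mu$ is continuous, so $\D:=\{\mu>0\}$ is open. By (A2), $\D$ contains every pair $(x,\nabla f(x))$, and $I$ vanishes at such pairs. By (A3), $\D$ contains $O\times\{0\}$.

\begin{lemma}\label{tilt}
For $(x,w)\in\D$ there is a law of $\omega$ under which $g(x,\omega)$ has mean $w$, and whose relative entropy with respect to the original law is $I(x,w)$. Its density and $I$ are continuous in $(x,w)\in\D$. On each compact subset of $\D$, $I(x,w)\le C|w-\nabla f(x)|^2$ for some $C$.
\end{lemma}

\begin{proof}
Since $e^t\ge t^+$, we have $\ip{y}{w}-\Lambda(x,y)\le-\log(|y|\mu(x,w))$. The supremum is therefore attained at some $y$ with $|y|\le1/\mu(x,w)$. The Hessian $\nabla_y^2\Lambda$ is a covariance under an equivalent law. It is continuous, and positive definite by (A2). So the maximizer is unique and continuous in $(x,w)$. The density $\exp(\ip{y}{g}-\Lambda)$ at the maximizer gives the required law. Finally, for bounded $x$ and $y$ we have $\Lambda(x,y)\ge\ip{y}{\nabla f(x)}+|y|^2/(4C)$ for some $C$, which gives the last claim.
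\end{proof}

Fix $\epsilon>0$. The set $\Sigma$ of critical values of $f$ is compact, and null by Sard's theorem. Choose $\alpha,\Delta>0$ with $\alpha+4\Delta\le\epsilon/2$ such that $[\alpha,\alpha+4\Delta]$ misses $\Sigma$. Define
\begin{align*}
v_j&:=L(\alpha+j\Delta),\quad 0\le j\le4,\\
N(L)&:=\mathrm{Leb}\{t\in\R:\mathrm{dist}(t,L\Sigma)\le1\}.
\end{align*}
Then $N(L)\ge2$, and $N(L)/L\to0$ as $L\to\infty$. If $\Sigma$ is finite, $N(L)\le2|\Sigma|$.

A \emph{move} at $u\in\Eq$ is a smooth map $\phi:[0,T_\phi]\times[0,L]\to\R^d$ with $\phi(0,\cdot)=0$ and $\phi_s=0$ at $s=0,L$, such that everywhere $|u+\phi|<R$ and
\[
(u+\phi,w)\in\D,\quad\text{where } w:=\nabla f(u)+\phi_{ss}-\phi_t .
\]
Its \emph{cost} is $\iint I(u+\phi,w)\,ds\,dt$. Its \emph{gain} is $\Ec(u)-\Ec(u+\phi(T_\phi,\cdot))$.

\begin{lemma}\label{moves}
(i) If $u\in\Eq$ is not a constant in $Z$, there are moves at $u$ with positive gain and arbitrarily small ratio of cost to gain.

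(ii) There are $K_1,L_1$ such that for all $L\ge L_1$, every constant $z\in Z$ with $f(z)\ge\alpha$ has a move with gain greater than $1$ and cost less than $K_1$.
\end{lemma}

\begin{proof}
(i) With $\nu,e$ from Lemma \ref{equil}(iii), take $\phi(t,s):=\kappa(\exp(\nu t)-1)e(s)$ for $0\le t\le T$. For fixed $T$ and $\kappa\to0$,
\[
w-\nabla f(u+\phi)=-\kappa\nu e+O(\kappa^2).
\]
So $\phi$ is a move for small $\kappa$. By Lemma \ref{tilt}, its cost is at most $C\kappa^2\nu^2T+O(\kappa^3)$, with $C$ independent of $T$. Its gain is $\frac12\nu\kappa^2(\exp(\nu T)-1)^2+O(\kappa^3)$. Take $T$ large and then $\kappa$ small.

(ii) By the choice of $R$, $O\subset\{|x|<R-1\}$. Let $\Gamma:[0,1]\to O$ be a smooth curve from $z$ to a global minimizer. Choose $b$ with $b\alpha\ge1+\max f\circ\Gamma$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,b]$ and to $0$ on $[b+1,\infty)$. Set
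\[
\phi(t,s):=\Gamma\big((t/\ell)\,\chi(s/\ell)\big)-z,\qquad0\le t\le\ell .
\]
Then $w=O(1/\ell)$ uniformly, and $\Gamma([0,1])\times\{0\}$ is a compact subset of $\D$. So $\phi$ is a move if $\ell$ is large and $L\ge\ell(b+1)$. Its gain is at least
\[
\ell\big(bf(z)-\max f\circ\Gamma\big)-O(1/\ell),
\]
which exceeds $1$ for large $\ell$. Fix such an $\ell$. The region $s\ge\ell(b+1)$ contributes to neither cost nor gain, so both are independent of $L$. By continuity, the same $\phi$ works at all $z'\in Z$ near $z$, with locally bounded cost. Compactness of $Z\cap\{f\ge\alpha\}$ now gives $K_1$ and $L_1$.
\end{proof}

From now on $L\ge L_1$. The Hessian of $\En$ is of order $h^{-2}$, which makes $\En$ too sensitive to noise for our estimates. As Lyapunov function we use its Moreau envelope
\[
V(X):=\min_Y\big\{\En(Y)+\beta\|X-Y\|^2\big\}.
\]
The function in braces is $\beta$-strongly convex, so
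\begin{equation}\label{VE}
\En(X)-\frac{\|\nabla\En(X)\|^2}{2\beta}\le V(X)\le\En(X).
\end{equation}
The function $\sqrt V$ is $\sqrt\beta$-Lipschitz, being an infimum of such functions. Taking $Y$ constant at a global minimizer shows that $V\le4\beta R^2L$ on $\K$. Since $|\nabla f|^2\le2\beta f$, we have $f(x)\le2f(y)+\beta|x-y|^2$. Hence the average loss satisfies
\begin{equation}\label{loss}
F(X):=\frac1M\sum_if(x^i)\le\frac{2V(X)}{L}.
\end{equation}
In particular, $V(X)\le v_4$ implies $F(X)\le\epsilon$.

A \emph{plan} is a deterministic sequence $\bar X(0),\dots,\bar X(m)$ in $\K$. Its controls $W(k)$ are defined by
\[
\bar X(k+1)=P\bar X(k)-aW(k).
\]
Its duration is $ma$, and its cost is $ah\sum_{k<m}\sum_iI(\bar x^i(k),w^i(k))$. A step of $\Psi$ costs nothing.

\begin{lemma}\label{plan}
Let $\theta>0$. There are $T<\infty$ and a compact $\mathcal C\subset\D$ with the following property. For small $h$, every point of $\K$ is the start of a plan such that:

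(i) its duration is at most $T$, and all pairs $(\bar x^i(k),w^i(k))$ lie in $\mathcal C$;

(ii) it ends with $V\le v_0$ and costs at most $\theta+K_1N(L)$;

(iii) its cost up to the first time that $V\notin(v_0,v_4)$ is at most $\theta$.
\end{lemma}

\begin{proof}
Let $\Eq':=\{u\in\Eq:\Ec(u)\ge v_0\}$. Assign a move $\phi$ to each $u\in\Eq'$ as follows. If $u$ is a constant $z\in Z$, use Lemma \ref{moves}(ii) and call the move \emph{large}. Otherwise use Lemma \ref{moves}(i), with ratio less than $\theta/E_0$, and call the move \emph{small}.

We first discretize these moves. Given $Y\in\K$, put
\[
\bar X(k):=\Psi^k(Y)+\Phi(k),\qquad\Phi(k):=\phi(ka,\cdot),
\]
for $0\le k\le m:=\lfloor T_\phi/a\rfloor$. The controls are
\[
W(k)=\nabla f(\Psi^k(Y))-A\Phi(k)-\frac{\Phi(k+1)-\Phi(k)}{a}.
\]
Consider any sequence along which $h$, $\|\nabla\En(Y)\|$ and $|Y-u|_\infty$ tend to zero, with $\gamma$ arbitrary. By Lemma \ref{basic}(ii), $\|\nabla\En(\Psi^k(Y))\|$ and $\|\Psi^k(Y)-Y\|$ tend to zero uniformly in $k\le m$. Lemma \ref{equil}(ii) then gives $\Psi^k(Y)\Rightarrow u$ uniformly in $k$, since $u$ is the only possible limit. Taylor's formula gives $|A\Phi(k)+\phi_{ss}(ka,\cdot)|_\infty\to0$ uniformly in $k$. At the two end agents this uses $\phi_s=0$.

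Thus $(\bar x^i(k),w^i(k))$ approaches $(u+\phi,w)(ka,s_i)$ uniformly. The discrete cost converges to the cost of $\phi$, and the discrete gain $\En(Y)-\En(\bar X(m))$ converges to its gain. For a large move, $\En(Y)$ and $V(Y)$ both tend to $Lf(z)$, by (\ref{VE}). Moreover $Lf(z)>v_4$, because $f(z)\ge\alpha$ is a critical value.

It follows that there is $\delta_u>0$ with the following property. Whenever $h$, $\|\nabla\En(Y)\|$ and $|Y-u|_\infty$ are less than $\delta_u$, the sequence $\bar X$ is a plan whose pairs lie in a fixed compact subset of $\D$, and:
\begin{itemize}
\item for a small move, its gain is at least half that of $\phi$, and its cost is at most $\theta/E_0$ times its gain;
\item for a large move, its gain is at least $1$, its cost is at most $K_1$, $\mathrm{dist}(\En(Y),L\Sigma)\le\frac12$, and $V(Y)>v_4$.
\end{itemize}
Cover the compact set $\Eq'$ by finitely many of the open sup-norm balls with centers $u$ and radii $\delta_u$. By Lemma \ref{equil}(ii), there is $\delta>0$, smaller than all these radii, such that the following holds for small $h$. Every $Y\in\K$ with $\En(Y)>v_0$ and $\|\nabla\En(Y)\|\le\delta$ satisfies $|Y-u|_\infty<\delta_u$ for one of the chosen centers.

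We now build the plan. First apply $\Psi$ until $\En\le E_0$, using Lemma \ref{basic}(iii). Then repeat the following operation as long as $\En>v_0$. If $\|\nabla\En\|>\delta$, apply $\Psi$ once. Otherwise perform the discretized move of a nearby center.

Each such application of $\Psi$ lowers $\En$ by at least $a\delta^2/4$. Each move has bounded duration and lowers $\En$ by at least a fixed positive amount. Since $\En\ge0$, the plan stops after a bounded duration, with $V\le\En\le v_0$. Its pairs lie in the union of finitely many compact subsets of $\D$, one of them being $\{(x,\nabla f(x)):x\in B\}$. This proves (i).

The gains add up to at most $E_0$, so the small moves together cost at most $\theta$. The energies at which large moves start are at least $1$ apart, and each is within $\frac12$ of $L\Sigma$. The open unit intervals centered at these energies are therefore disjoint and lie within distance $1$ of $L\Sigma$. So there are at most $N(L)$ large moves, which proves (ii). A large move starts only when $V>v_4$, which proves (iii).
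\end{proof}

Here are our two results. Recall that $F$ is the average loss and that $\min f=0$.

\begin{theorem}\label{main}
Assume (A1)--(A3) and let $\epsilon>0$. There are $c,K,L_0>0$ such that for every $L\ge L_0$ the following hold for all $M\ge M_0(L)$ and all $X(0)\in\K$, with
\[
\eta:=KN(L)/L .
\]

(a) For every $\gamma\in(0,\frac13]$, with $a=\gamma L^2/M^2$,
\[
\Pr\big(F(X(n))>\epsilon\big)\le e^{-cM/a}\quad\forall\,n\ge e^{\eta M/a}.
\]

(b) Run (\ref{alg}) in consecutive stages, indexed by the integers $k\ge3M^3/L^2$. Let stage $k$ last $\lceil e^{\eta k}\rceil$ steps and use $a=M/k$ and $\gamma=aM^2/L^2$. Then almost surely $F(X(n))\le\epsilon$ for all large $n$.
\end{theorem}

Note that $\eta\to0$ as $L\to\infty$, whereas $c$ does not depend on $L$. If $f$ has finitely many critical values, the waiting time in (a) is at most $\exp(2K|\Sigma|\sqrt\gamma\,a^{-3/2})$. The bound in (a) also holds under every invariant distribution on $\K$.

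\begin{theorem}\label{converse}
There are a loss and a noise on $\R$ satisfying (A1)--(A3), and $c_0>0$, with the following property. Let $M$ be arbitrary and let $P$ be any doubly stochastic matrix with $p_{ii}\ge\frac13$. Put $\varrho:=1-\|P-\mathbf 1\mathbf 1^T/M\|_2$. If $0<a\le c_0\varrho$ and $X(0)=0$, then
\[
\Pr\big(F(X(n))<\tfrac12\big)\le e^{-M/a}\quad\forall\,n\ge0 .
\]
The same holds for centralized SGD with batch size $M$ and $a\le c_0$.
\end{theorem}

For this loss and a long path, the minimum selected thus changes from a suboptimal one to the global one as the ratio of stepsize to spectral gap passes from a small constant to a large constant.

\section{Proof of the Main results}

We use one observation several times. Suppose that from every state a given set is visited within $N_0$ steps with probability at least $p$. By the Markov property, for any window of $N_0\lceil p^{-2}\rceil$ steps,
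\begin{equation}\label{renew}
\Pr(\text{no visit in the window})\le e^{-1/p}.
\end{equation}
Write $V_n:=V(X(n))$ and $K_2:=2K_1+3$.

\begin{lemma}\label{down}
Let $\theta\in(0,1]$. There is $T$ such that for small $h$ and all $X(0)\in\K$,
\begin{align}
\Pr(\exists\,n\le T/a:V_n<v_1)&\ge e^{-K_2N(L)/(ah)},\label{down1}\\
\Pr(\exists\,n\le T/a:V_n\notin[v_1,v_3])&\ge e^{-5\theta/(ah)}.\label{down2}
\end{align}
\end{lemma}

\begin{proof}
Take the plan of Lemma \ref{plan} started at $X(0)$, or an initial part of it. Let $m\le T/a$ be its number of steps and $J$ its cost. Choose $r>0$, independent of $h$, $\gamma$ and $X(0)$, with two properties. First, if $(\bar x,w)\in\mathcal C$ and $|x-\bar x|\le r$, then $(x,w)\in\D$ and
\[
I(x,w)\le I(\bar x,w)+\theta/(TL).
\]
Second, $|V(X)-V(X')|<L\Delta$ whenever $X,X'\in\K$ and $|X-X'|_\infty\le r$.

Let $\tau$ be the first $n$ with $|X(n)-\bar X(n)|_\infty>r$. Define a law $Q$ for the first $m$ steps as follows. For $n<\tau$, the agents draw their samples independently, agent $i$ using the law of Lemma \ref{tilt} for $(x^i(n),w^i(n))$. From time $\tau$ on they use the original law. There are at most $TL/(ah)$ samples in all, so the chain rule for relative entropy gives
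\[
\mathrm{KL}(Q\,\|\Pr)\le(J+\theta)/(ah).
\]

Let $\zeta^i(n+1):=g(x^i(n),\omega^i(n+1))-w^i(n)$ for $n<\tau$, and $\zeta^i(n+1):=0$ otherwise. Under $Q$ these are martingale differences bounded by $2\sigma$. For $n\le\min(\tau,m)$,
\[
X(n)-\bar X(n)=-a\sum_{k<n}P^{n-1-k}\zeta(k+1).
\]
The right side is not a martingale in $n$. As in \cite{DB}, we fix the terminal time $n$, the agent and the coordinate, and take a union bound afterwards. Since $P$ is stochastic, each summand is at most $2a\sigma$ in absolute value. Theorem \ref{tools}(i) of the Appendix gives
\[
Q(\tau\le m)\le\frac{2dMT}{a}\exp\Big(-\frac{r^2}{8d\sigma^2Ta}\Big).
\]
As $M\le L/\sqrt a$, this is at most $\frac12$ for small $h$. By Theorem \ref{tools}(ii),
\[
\Pr(\tau>m)\ge\tfrac14\exp\big(-2(J+\theta)/(ah)\big).
\]
For (\ref{down1}), apply this to the whole plan, with $J\le\theta+K_1N(L)$. For (\ref{down2}), stop the plan when $V\notin(v_0,v_4)$, so that $J\le\theta$.
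\end{proof}

We turn to upward excursions. For $j\in\{1,2\}$, say that a \emph{$j$-crossing starts at $n$} if $V_n\le v_j$ and there is $m>n$ with $V_m>v_{j+1}$ and $V_k\in(v_j,v_{j+1}]$ for all $n<k<m$. Put
\[
c:=\frac{\Delta}{24\sigma^2},\qquad\lambda:=\frac1{4\sigma^2ah},
\]
so that $\lambda L\Delta/2=3cM/a$.

\begin{lemma}\label{up}
For small $h$, all $X(0)\in\K$ and all $n$, the probability that a $j$-crossing starts at $n$ is at most $e^{-3cM/a}$.
\end{lemma}

\begin{proof}
Let $X=X(k)$, let $Y$ attain the minimum defining $V(X)$, and put $D:=\|X-Y\|\le2R\sqrt L$. Since $\nabla\En(Y)=2\beta(X-Y)$, the array $U:=\Psi(X)-Y$ equals
\[
(P-2a\beta I)(X-Y)-a\big(\nabla f(X)-\nabla f(Y)\big).
\]
For $a\beta\le\frac16$, the matrix $P-2a\beta I$ has norm $1-2a\beta$. So $\|U\|\le(1-a\beta)D$. Using the same $Y$ at time $k+1$,
\[
V_{k+1}-V_k\le-a\beta^2D^2-2a\beta\ip{U}{\Xi(k+1)}+a^2\beta\sigma^2L .
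\]
In particular $V_{k+1}-V_k\le C_1a$, with $C_1$ independent of $h$ and $\gamma$. The agents' noises are conditionally independent, so Hoeffding's lemma gives
\[
\log E\big[e^{-2\lambda a\beta\ip{U}{\Xi(k+1)}}\,\big|\,\F_k\big]\le\tfrac12\lambda a\beta^2D^2 .
\]
Therefore
\begin{equation}\label{mgf}
\log E\big[e^{\lambda(V_{k+1}-V_k)}\,\big|\,\F_k\big]\le\lambda a\beta\big(a\sigma^2L-\tfrac12\beta D^2\big).
\end{equation}

By Lemma \ref{equil}(i), we can choose disjoint intervals $[l_q,r_q]\subset(v_j,v_{j+1})$, $1\le q\le H$, that miss $\Ec(\Eq)$ and have total length at least $\frac78L\Delta$. List them in increasing order. For small $h$, $D$ is bounded away from zero whenever $V(X)$ lies in one of them. Otherwise there would be a sequence with $h\to0$ and $\|\nabla\En(Y)\|=2\beta D\to0$. By Lemma \ref{equil}(ii), $V(X)=\En(Y)+\beta D^2$ would then have a limit point in $\Ec(\Eq)$, which is impossible.

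So the right side of (\ref{mgf}) is negative on these intervals for small $h$. By optional stopping, from any state with $V\in[l_q,l_q+C_1a]$, the probability that $V$ leaves $[l_q,r_q]$ upwards is at most
\begin{equation}\label{gap}
\exp\big(-\lambda(r_q-l_q-C_1a)\big).
\end{equation}

Choose $\theta\in(0,1]$ with $60\sigma^2H\theta\le L\Delta/8$, and take $T$ from Lemma \ref{down}. Put $p:=e^{-5\theta/(ah)}$ and $N_1:=\lceil T/a\rceil\lceil p^{-2}\rceil$. For small $h$ we have $N_1+1\le p^{-3}$ and $HC_1a\le L\Delta/8$. By (\ref{down2}) and (\ref{renew}), a crossing with $m-n>N_1+1$ has probability at most $e^{-1/p}$.

For a shorter crossing, let $n_q$ be the last $k\in(n,m]$ with $V_{k-1}<l_q$. Then $n_1\le\dots\le n_H$ and $V_{n_q}\in[l_q,l_q+C_1a]$. After time $n_q$, the process $V$ leaves $[l_q,r_q]$ upwards, and for $q<H$ it does so by time $n_{q+1}$. There are at most $p^{-3H}\le e^{\lambda L\Delta/8}$ possible values of $(n_1,\dots,n_H)$. For each fixed value, condition successively at these times and apply (\ref{gap}). The probability of a short crossing is thus at most
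\[
\exp\Big(-\lambda L\Delta\big(\tfrac78-\tfrac18-\tfrac18\big)\Big).
\]
For small $h$, adding $e^{-1/p}$ leaves the total below $e^{-\lambda L\Delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K:=3K_2$. Choose $L_0\ge L_1$ such that $\eta\le c$ for all $L\ge L_0$. Fix such an $L$. Then `small $h$' means $M\ge M_0(L)$.

(a) Take $T$ from Lemma \ref{down} with $\theta=1$. The right side of (\ref{down1}) is $p:=e^{-\eta M/(3a)}$. For small $h$,
\[
N_2:=\lceil T/a\rceil\lceil p^{-2}\rceil\le e^{\eta M/a}.
\]
Let $n\ge N_2$ and suppose $V_n>v_2$. Either $V$ stayed above $v_1$ throughout $[n-N_2,n]$, or a $1$-crossing started at the last time in this window at which $V\le v_1$. By (\ref{renew}) and Lemma \ref{up},
\begin{equation}\label{final}
\Pr(V_n>v_2)\le e^{-1/p}+N_2e^{-3cM/a}\le e^{-cM/a}
\end{equation}
for small $h$. Now use (\ref{loss}).

(b) The value of $h$, and hence the function $V$, is the same in all stages. All our estimates are uniform in $\gamma$ and the initial state. By (\ref{final}), stage $k$ ends with $V\le v_2$ except with probability $e^{-ck}$. If it does, $V$ can exceed $v_3$ during stage $k+1$ only through a $2$-crossing within that stage. By Lemma \ref{up}, this has probability at most $\lceil e^{\eta(k+1)}\rceil e^{-3c(k+1)}$. Both bounds are summable in $k$. The Borel--Cantelli lemma and (\ref{loss}) give the claim.
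\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Take a smooth $f$, quadratic outside a bounded interval, with $\min f=0$, $f\ge1$ on $(-\infty,6]$, and $f'=1$ on $[1,6]$. Choose $b>6$ such that $O:=(-b,b)$ contains all critical points and $f'\ge1$ on $[b,\infty)$. Put $S:=1+\sup_O|f'|$. Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,5]$ and to $1$ on $[6,\infty)$. Define
\[
\xi(x,\omega):=S\big(\chi(x)\omega_1+2\omega_2\big).
\]
Here $\omega_1$ is a fair sign. Independently, $\omega_2$ is a fair sign with probability $q$ and is $0$ otherwise. Then (A1)--(A3) hold with $\sigma=3S$, and $R,G$ do not depend on $q$. Set $t:=2+9R\log4$ and $q:=e^{-2St}$.

For small $c_0$, the proof of Lemma \ref{basic}(i) shows that $\K$ is invariant. Let $\bar x(n)$ be the mean of the agents. In each step their root mean square distance from $\bar x$ contracts by the factor $1-\varrho$ and then grows by at most $aG$. So it never exceeds $c_0G$. Choose $c_0\le1$ so small that also $(c_0G)^2(1+G)\le\frac12$. Then at all times the fraction of agents farther than $1$ from $\bar x$ is at most $1/(2+2G)$. For centralized SGD this fraction is zero, and the rest of the proof is the same.

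The outcome $\omega=(1,0)$ has probability at least $\frac14$ and gives $g(x,\omega)\ge1$ for all $x\ge1$. If $\bar x\ge2$ and all agents draw it, $\bar x$ falls by at least $a/2$. Hence, whatever the past, $\{\bar x<2\}$ is visited within $N_0:=\lceil2R/a\rceil$ steps with probability at least $p:=4^{-3RM/a}$. Note that $N_0\lceil p^{-2}\rceil\le p^{-3}$.

If $\bar x(n)\in[2,4]$, the agents within distance $1$ of it have $g=1+2S\omega_2$. Thus
\[
\frac Ma\big(\bar x(n+1)-\bar x(n)\big)\le-\frac M2+2S\sum_i|\omega_2^i(n+1)| .
\]
Since $e^{-t/2}(1+qe^{2St})\le1$, the process $e^{tM\bar x(n)/a}$ is a supermartingale while $\bar x\in[2,4]$. The mean enters this interval from below at a point no larger than $2+aG\le3$. It then exits upwards with probability at most $e^{-tM/a}$. Arguing as for (\ref{final}), and using $\bar x(0)<2$ when $n$ is less than the window length,
\[
\Pr(\bar x(n)>4)\le e^{-1/p}+p^{-3}e^{-tM/a}\le e^{-M/a}.
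\]
When $\bar x\le4$, at least half the agents lie in $(-\infty,5]$, and so $F\ge\frac12$.
\end{proof}

\section{Future directions}

The free ends of the path are essential to Lemma \ref{equil}(iii). On a ring with $d\ge2$, a configuration can wind around a hill of $f$ and be stable, so our proof does not apply there. Rectangular grids look more promising, since the instability theorem of \cite{CH,Matano} holds on convex domains. It would be useful to characterize the networks for which Theorem \ref{main} is true.

We have assumed that all agents sample from one distribution. With heterogeneous data the local losses may stabilize configurations without agreement, and the answer should depend on how the data are arranged along the path.

Lastly, the waiting time is exponential, and $M_0(L)$ comes from compactness. Theorem \ref{main} identifies the minimum that is selected, but it does not give an efficient algorithm. Explicit constants for specific learning models remain to be found.

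\section*{Appendix}

We record two standard inequalities.

\begin{theorem}\label{tools}
(i) If $\zeta_1,\dots,\zeta_n$ are real martingale differences with $|\zeta_k|\le b$, then for $r>0$,
\[
\Pr\Big(\Big|\sum_k\zeta_k\Big|\ge r\Big)\le2e^{-r^2/(2nb^2)} .
\]

(ii) If $Q$ is a probability measure and $Q(\mathcal G)\ge\frac12$, then $\Pr(\mathcal G)\ge\frac14e^{-2\,\mathrm{KL}(Q\|\Pr)}$.
\end{theorem}

Part (i) is the Azuma--Hoeffding inequality. It rests on Hoeffding's lemma, which states that $Ee^{t\zeta}\le e^{t^2b^2/2}$ when $E\zeta=0$ and $|\zeta|\le b$ \cite{Hoeffding}. Part (ii) follows from the data processing inequality, which gives $\mathrm{KL}(Q\|\Pr)\ge Q(\mathcal G)\log(1/\Pr(\mathcal G))-\log2$.

\end{document}
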